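# How much dimension can a neural feature map add?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The few-shot learning guarantees of Tyukin, Sutton and Gorban decay exponentially in a number $\beta$ which acts as the dimension of the data in feature space. We ask how large $\beta$ can be when $n$-dimensional data pass through a neural network. For log-concave data, one layer gains at most a constant factor over $n$, whatever its width, weights and monotone activations. The optimal factor is $\pi/2$ on the cube and $2.088\ldots$ on the ball, where it is attained by random threshold neurons of which 19% fire. A second layer removes the obstruction: on the cube, the optimal exponent for ReLU networks of depth $L\ge2$ and width $D\ge 12n$ has order $\min\{D,\,nL\log(D/n)\}$.

## Notation

- $\mathbb H$ is a separable real Hilbert space. Inner products and norms are written $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.
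- "The ball" and "the cube" refer to the uniform distributions on $\{x\in\mathbb R^n:\|x\|\le1\}$ and $[-1,1]^n$.
- A random vector is *log-concave* if it has a log-concave density, and *isotropic* if it has mean zero and identity covariance.
- $g$ and $\Phi$ are the standard normal density and distribution function.
- $t_+=\max\{t,0\}$ and $s\wedge t=\min\{s,t\}$.

## I. Introduction

In high dimension, random points tend to be almost orthogonal and of almost equal length. Tyukin, Sutton and Gorban [1] used these properties to justify learning from few examples after a nonlinear feature map $\phi$. Their failure probabilities have the forms $(1-\varepsilon)^\beta$ and $(1-\delta^2)^{\beta/2}$, where $\beta$ is the rate at which pre-images of feature-space balls lose volume. The identity map has $\beta=n$. A map with $\beta\gg n$ would give data of moderate dimension the benefits of high dimension. Hidden layers of neural networks are among the maps proposed in [1], and the authors suggest using their assumptions as a specification for learning such maps. Follow-up work examines particular maps, including polynomial and Gaussian kernels [2], [3].

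There is reason to expect that one wide layer would suffice. Random threshold layers decorrelate their inputs in models of sensory and cerebellar circuits [4], [5]. Vershynin [6] proved that a sparsely firing layer makes separated *unit* vectors almost orthogonal. Random layers also make classes linearly separable [7] and lift data matrices to full rank [8]. In the other direction, Lipschitz layers cannot increase pointwise dimension [9]. That statement concerns infinitesimal scales, and Theorem 4 below shows that it does not limit the exponent studied here. We know of no earlier bound on this exponent that holds for all weights and all widths.

We obtain the following answer.

| Feature map | Data | Largest exponent |
|---|---|---|
| One layer, any width | any log-concave | at most $\max\{6.01\,n,\ O(1)\}$ |
| One layer, any width | ball | asymptotically $2.088\ldots n$ |
| One layer, any width | cube | asymptotically $\pi n/2$ |
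| ReLU, depth $L\ge2$, width $D\ge12n$ | cube | of order $\min\{D,nL\log(D/n)\}$ |

The one-layer bounds come from a conflict between orthogonality and equality of lengths. A neuron that fires about half the time is strongly correlated with a linear function, and there are only $n$ independent linear functions. A neuron that fires rarely avoids this, but its activity drops quickly when the input is contracted. On the ball we determine the whole trade-off, and show that training cannot improve on random thresholds anywhere along it.

The correlation of thresholds with linear functions, and the role of $2/\pi$ in it, are familiar from the analysis of Boolean functions [10, Ch. 5]. Our treatment of deep networks uses the standard techniques of region counting [11], tent maps [12] and bit extraction [13]. The main contribution is the one-layer theory in Theorems 1–3.

Section II sets up the problem, Section III contains the statements and proofs, and Section IV discusses what remains open.

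## II. Preliminaries and problem formulation

Let $X$ be a random vector in $\mathbb R^n$ and let $\phi:\mathbb R^n\to\mathbb H$. As in [1], suppose that $\|\phi(X)-c\|\le r$ almost surely for some centre $c$ and radius $r>0$, and put $\tilde\phi=(\phi-c)/r$. Given $A\ge1$ and $\delta\in(0,1/3]$, consider the volume condition

$$P(\|\tilde\phi(X)-\xi\|\le\rho)\le A\rho^{\beta}\qquad\text{for }\|\xi\|\le\delta,\ \ 1-\delta\le\rho\le1. \tag{V$_\beta$}$$

Assumptions 1 and 3 of [1] give this condition with $\beta=\beta_{\phi_n}(c_Y,\delta r_Y,n)$ and $A=A_YC^*(c_Y,\delta r_Y)$, in the notation used there. The proofs in [1] rest on a shell estimate and a cap estimate. For $0\le u\le\delta$ and $\|v\|=1$, these read

$$P(\|\tilde\phi(X)\|\le1-u)\le A(1-u)^{\alpha}, \tag{S$_\alpha$}$$

$$P\big((v,\tilde\phi(X))\ge u\big)\le A(1-u^2)^{\beta/2}. \tag{C$_\beta$}$$

Taking $\xi=0$ and $\xi=uv$ shows that (V$_\beta$) implies (S$_\beta$) and (C$_\beta$). Each condition remains true when its exponent is decreased.

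A *layer* is a map into $\mathbb H=L^2(\Omega,\nu)$, with $\nu$ $\sigma$-finite, of the jointly measurable form

$$\phi(x)(\omega)=\sigma_\omega\big((w_\omega,x)\big),$$

where $w_\omega\in\mathbb R^n$ and each $\sigma_\omega:\mathbb R\to\mathbb R$ is monotone. Biases are absorbed in $\sigma_\omega$. This covers any mixture of threshold, sigmoid and ReLU neurons, of finite or infinite width.

**Problem 1.** Find the largest exponents that a layer, or a network of given depth and width, can achieve with any centre and radius. In particular, for the ball and for the cube, find the supremum $\Lambda$ of all $\lambda$ for which some layer satisfies (V$_{\lambda n}$) in infinitely many dimensions $n$, with $A$ and $\delta$ independent of $n$.

**Remark 1.** The constant $A$ must be controlled, since $A=(1-\delta)^{-\beta}$ makes (V$_\beta$) vacuous. The identity map on the ball satisfies (V$_n$) with $A=1$.

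We use the following known facts.

- **(F1)** Marginals of log-concave functions are log-concave. A log-concave variable $T$ with mean $0$ and variance $1$ satisfies $1/e\le P(T>0)\le1-1/e$, and $ET^4$ is bounded by an absolute constant [14].
- **(F2)** A nonnegative log-concave variable has variance at most its squared mean [15].
- **(F3)** A log-concave density $p$ on $\mathbb R^n$ with mean zero satisfies $\sup p\le e^np(0)$ [16].
- **(F4)** A linear combination $T$ of independent symmetric uniform variables with $ET^2=1$ satisfies $E|T|\ge\sqrt{2/\pi}$ [17].
- **(F5)** If $Y$ is standard Gaussian or uniform on $[-\sqrt3,\sqrt3]^n$, and $\|B\|_{HS}=1$, then $E\exp(|(Y,BY)-\operatorname{tr}B|/C)\le2$ for an absolute constant $C$. This is a form of the Hanson–Wright inequality [18].

## III. Main results

We first attach two quantities to a threshold. Let $T$ be log-concave with mean $0$ and variance $1$. Write $p$ for its density, $F$ for its distribution function, $\bar F=1-F$, and $I$ for the interior of its support. For $b\in I$ put

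$$m_+(b)=E[T\mid T>b],\quad m_-(b)=-E[T\mid T\le b],\quad \eta_+(b)=\frac{bp(b)}{\bar F(b)},\quad \eta_-(b)=-\frac{bp(b)}{F(b)},$$

$$\ell=m_+m_-,\qquad q=\tfrac12(\eta_++\eta_-).$$

The number $\ell(b)$ is the squared correlation between $T$ and $1\{T>b\}$. The number $q(b)$ measures the response of this neuron to a contraction of its input. For a standard normal variable they are

$$\ell_0(b)=\frac{g(b)^2}{\Phi(b)\Phi(-b)},\qquad q_0(b)=\frac{b\,g(b)\,(2\Phi(b)-1)}{2\,\Phi(b)\Phi(-b)}.$$

**Assumption 1.** The numbers $K,\gamma>0$ satisfy $\ell(b)+Kq(b)\ge\gamma$ for all $b\in I$.

Taking $b=0$ shows that $\gamma\le1$. Throughout, $M=1+2/K$. The assumption will be verified in each application.

Section III-A extends Assumption 1 from thresholds to all monotone neurons. Section III-B relates its two terms to the two exponents. The theorems appear in Sections III-C, III-E and III-F, and their statements can be read first.

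### A. A single neuron

**Lemma 1 (Thresholds).** For $b\in I$ we have $\eta_\pm(b)\ge-1$ and

$$\ell(b)\ \ge\ F(b)\bar F(b)\ \ge\ F(0)\bar F(0)\,e^{-2q(b)}\ \ge\ \frac{e-1}{e^2}\,e^{-2q(b)}. \tag{1}$$

*Proof of Lemma 1.* By (F1), $F$ and $\bar F$ are log-concave, so $p/\bar F$ is nondecreasing. For $b<0$ this gives $-\eta_+(b)\le\int_b^0p/\bar F\le-\log\bar F(0)\le1$. Reflection gives the bound on $\eta_-$.

Since $\bar Fm_+=Fm_-$, we have $\ell=F\bar F(m_++m_-)^2$. Put $u=m_+-b\ge0$ and $u'=m_-+b\ge0$. Decompose the variance of $T$ according to the event $T>b$, and apply (F2) to $|T-b|$ on each side:

$$1\le F\bar F(u+u')^2+\bar Fu^2+Fu'^2\le(u+u')^2=(m_++m_-)^2.$$

This proves the first inequality in (1). The function $H=-\log(F\bar F)$ is convex, so $H(b)-H(0)\le bH'(b)=2q(b)$, which is the second. The third follows from (F1). $\square$

**Lemma 2 (Monotone neurons).** Under Assumption 1, all $b\le b'$ in $I$ satisfy

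$$m_-(b)m_+(b')+\frac K2\big[\eta_-(b)\wedge M+\eta_+(b')\wedge M\big]\ge\gamma. \tag{2}$$

Moreover, let $\psi$ be monotone with $E\psi(T)=0$ and $E\psi(T)^2<\infty$. Then for $0<s\le1$,

$$\big(E\,T\psi(T)\big)^2+\frac K{2s}\Big[E\psi(T)^2-E\psi\big(\tfrac T{1+s}\big)^2\Big]\ge(\gamma-KM^2s)\,E\psi(T)^2. \tag{3}$$

*Proof of Lemma 2.* If $\eta_-(b)\ge M$ or $\eta_+(b')\ge M$, the left side of (2) is at least $K(M-1)/2=1\ge\gamma$. Otherwise let $b_0$ be the point of $[b,b']$ nearest to $0$. The positive functions $m_+$ and $m_-$ are nondecreasing and nonincreasing respectively. Also, $\eta_+$ is nondecreasing to the right of $0$, and $\eta_-$ is nonincreasing to the left of $0$. Hence the left side of (2) is at least $\ell(b_0)+Kq(b_0)\ge\gamma$.

For (3), we may take $\psi$ nondecreasing. We may also take it bounded: truncate and recentre, then pass to the limit, using Fatou's lemma for the subtracted term. Then $\psi=\int_I\chi_b\,d\psi(b)$ almost everywhere on $I$, where $\chi_b(t)=1\{t>b\}-\bar F(b)$. For $b\le b'$,

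$$\frac{\chi_b(t)\chi_{b'}(t)}{F(b)\bar F(b')}=\frac{1\{t\le b\}}{F(b)}+\frac{1\{t>b'\}}{\bar F(b')}-1. \tag{4}$$

At $t=T$ the right side has mean $1$. At $t=T/(1+s)$ its mean is

$$\frac{F(b+sb)}{F(b)}+\frac{\bar F(b'+sb')}{\bar F(b')}-1\le e^{-s\eta_-(b)}+e^{-s\eta_+(b')}-1,$$

by log-concavity. Since $e^{-y}\le1-y+y^2$ for $y\ge-1$, this is at most

$$1-s\big[\eta_-(b)\wedge M+\eta_+(b')\wedge M\big]+2s^2M^2.$$

Finally, $E[T\chi_b(T)]\,E[T\chi_{b'}(T)]=F(b)\bar F(b')\,m_-(b)m_+(b')$. Thus (2) gives the bilinear version of (3) for every pair $\chi_b,\chi_{b'}$. Integrating against the positive measure $d\psi(b)\,d\psi(b')$ proves (3). $\square$

### B. What the two exponents control

This section applies to arbitrary feature maps. Its tool is a truncated form of the Donsker–Varadhan entropy inequality.

**Lemma 3 (Change of measure).** Let $\mathsf Q\ll\mathsf P$ be probability measures and $\iota=\log(d\mathsf Q/d\mathsf P)$. Suppose that $0\le W\le1$ and $\mathsf P(W\ge u)\le Ae^{-\beta u/2}$ for $0<u\le u_0\le1$. Then

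$$E_{\mathsf Q}W\le\frac2\beta\big(E_{\mathsf Q}\iota+\log(1+A\beta)\big)+\mathsf Q(\iota>\beta u_0/4)+Ae^{-\beta u_0/4}.$$

*Proof of Lemma 3.* Put $U=\frac\beta2(W\wedge u_0)$. Integrating the tail bound gives $E_{\mathsf Q}e^{U-\iota}\le E_{\mathsf P}e^U\le1+A\beta$. By Jensen's inequality, $E_{\mathsf Q}U\le E_{\mathsf Q}\iota+\log(1+A\beta)$. The rest of $E_{\mathsf Q}W$ is at most

$$\mathsf Q(W\ge u_0)\le\mathsf Q(\iota>\beta u_0/4)+e^{\beta u_0/4}\,\mathsf P(W\ge u_0).\qquad\square$$

**Lemma 4.** Fix $A$ and $\delta$. Consider a sequence of isotropic log-concave vectors and feature maps satisfying (S$_\alpha$) and (C$_\beta$), with $\alpha,\beta\to\infty$ and $n/\beta$ bounded. Put $\Psi=\tilde\phi-E\tilde\phi(X)$, and define $\Gamma:\mathbb R^n\to\mathbb H$ by $\Gamma z=E[(X,z)\Psi(X)]$. Then:

(a) $\|\Psi(X)\|^2-1$ has $L^2$ norm $O(1/\alpha+1/\beta)$;

(b) $\|\Gamma\|_{HS}^2\le n/\beta+o(1)$;

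(c) if $n/\alpha$ is bounded, then for every sufficiently small fixed $s>0$,

$$E\big\|\Psi\big(\tfrac X{1+s}\big)\big\|^2\ge1-\frac{2sn}\alpha-o(1).$$

*Proof of Lemma 4.* (a) Integrating the tails gives $E(1-\|\tilde\phi\|^2)^2=O(\alpha^{-2})$ and $\sup_{\|v\|=1}E(v,\tilde\phi)^2=O(1/\beta)$. Hence $\mu=E\tilde\phi$ has $\|\mu\|^2=O(1/\beta)$. Now use

$$\|\Psi\|^2-1=(\|\tilde\phi\|^2-1)-2(\mu,\tilde\phi)+\|\mu\|^2.$$

(b) We may assume $\Gamma\ne0$. Fix $t>0$ and let $Z=\sqrt t\,X+G$, with $G$ an independent standard Gaussian vector. Let $\mathsf Q$ be the law of $(X,Z)$ and $\mathsf P$ the law of $(X,G)$. Put

$$W(x,z)=\big(\Gamma z/\|\Gamma z\|,\ \tilde\phi(x)\big)_+^2.$$

By (C$_\beta$), Lemma 3 applies with $u_0=\delta^2$. Under $\mathsf Q$ we have $\iota=t\|X\|^2/2+\sqrt t\,(G,X)$. Thus $E\iota=tn/2$, and $E\iota^2\le Ct^2n^2+tn$ by (F1). Lemma 3 and Chebyshev's inequality give

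$$E_{\mathsf Q}W\le tn/\beta+O(t^2)+o(1).$$

On the other hand, $E(\Gamma Z,\tilde\phi(X))=\sqrt t\,\|\Gamma\|_{HS}^2$ and $E\|\Gamma Z\|^2=(1+t)\|\Gamma\|_{HS}^2$. The Cauchy–Schwarz inequality yields $E_{\mathsf Q}W\ge\frac t{1+t}\|\Gamma\|_{HS}^2$. Divide by $t$, pass to the limit along the sequence, and then let $t\to0$.

(c) Let $\mathsf P$ and $\mathsf Q$ be the laws of $X$ and $X/(1+s)$, and let $p_X$ be the density of $X$. At the point $X/(1+s)$, log-concavity gives

$$\iota=n\log(1+s)+\log\frac{p_X(X)}{p_X(X/(1+s))}\le ns+\frac s{1+s}\log\frac{p_X(X)}{p_X(0)}.$$

So $E_{\mathsf Q}\iota\le ns$ by Jensen's inequality, and $\iota\le2ns$ by (F3). Take $s$ so small that $2ns\le\alpha\delta/4$. Apply Lemma 3 to $W=1-\|\tilde\phi\|^2$, with exponent $\alpha$ and $u_0=\delta$. This gives $E_{\mathsf Q}W\le2sn/\alpha+o(1)$, and (c) follows because $\|\mu\|\to0$. $\square$

### C. One layer and log-concave data

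**Theorem 1 (One layer gains only a constant factor).** Fix $A$ and $\delta$. Consider a sequence of log-concave vectors and layers satisfying (S$_\alpha$) and (C$_\beta$), with $\alpha,\beta\to\infty$ and with $n/\alpha$, $n/\beta$ bounded.

(i) If all standardised one-dimensional marginals satisfy Assumption 1 with the same $K,\gamma$, then

$$\frac n\beta+K\,\frac n\alpha\ge\gamma-o(1).$$

(ii) If $\alpha\ge\lambda n$ for a fixed $\lambda>0$, then, with no further assumption,

$$\beta\le\Big(\frac{e^2}{e-1}\,e^{2/\lambda}+o(1)\Big)n.$$

Consequently, there is a constant $C(A,\delta)$ such that, for every $n$, every log-concave $X$ and every layer, (V$_\beta$) implies $\beta\le\max\{6.01\,n,\ C(A,\delta)\}$.

*Proof of Theorem 1.* Affine changes of the input preserve the class of layers, so we may take $X$ isotropic and $\|w_\omega\|=1$. Then $\Psi(X)(\omega)=\psi_\omega(T_\omega)$ with $T_\omega=(w_\omega,X)$, and Lemma 2 applies for almost every $\omega$. Moreover,

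$$\|\Gamma\|_{HS}^2=\int\|E\,X\psi_\omega(T_\omega)\|^2\,d\nu\ge\int\big(E\,T_\omega\psi_\omega(T_\omega)\big)^2\,d\nu. \tag{5}$$

Integrating (3) over $\omega$ gives

$$\|\Gamma\|_{HS}^2+\frac K{2s}\Big[E\|\Psi(X)\|^2-E\big\|\Psi\big(\tfrac X{1+s}\big)\big\|^2\Big]\ge(\gamma-KM^2s)\,E\|\Psi(X)\|^2.$$

By Lemma 4, $n/\beta+Kn/\alpha\ge\gamma-KM^2s-o(1)$. Letting $s\to0$ proves (i).

For (ii), put $a=(e-1)e^{-2-2/\lambda}$. By (1) and convexity of the exponential, $\ell\ge a\,(1-2(q-1/\lambda))$. So Assumption 1 always holds with $K=2a$ and $\gamma=a+2a/\lambda$. Part (i) gives $n/\beta\ge a-o(1)$.

If the last assertion failed, there would be a sequence with $\alpha=\beta\to\infty$ and $\beta\ge6.01\,n$. This contradicts (ii), since $1/a<6$ when $\lambda=6.01$. $\square$

### D. Random threshold layers

For $b\ge0$ put $f=\Phi(-b)$. Let $\nu$ be the standard Gaussian measure on $\mathbb R^n$, and define the layer

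$$\theta_b(x)(w)=\frac{1\{(w,x)>b\}-f}{\sqrt{f(1-f)}}.$$

This is the centred, infinite-width form of the layers in [4], [6]. On a unit input, a fraction $f$ of its neurons fire.

**Lemma 5 (Exponents of threshold layers).** Let $0<\varepsilon<1$. There are $A,\delta$, depending only on $b$ and $\varepsilon$, such that the following hold for all $n$, with $c=0$ and $r=1$.

(i) On the ball, for $b>0$, the layer $\theta_b$ satisfies (S$_\alpha$), (C$_\beta$) and (V$_{\alpha\wedge\beta}$), where $\alpha=(1-\varepsilon)n/q_0(b)$ and $\beta=(1-\varepsilon)n/\ell_0(b)$.

(ii) On the cube, $\theta_0$ satisfies (V$_\beta$) with $\beta=(1-\varepsilon)\pi n/2$.

*Proof of Lemma 5.* Say that a family of nonnegative random variables $U$ has *rate* $\lambda$ if for each $\lambda'<\lambda$ there are $A,u_0>0$, uniform over the family, such that

$$P(U\ge u)\le Ae^{-\lambda'nu/2}\qquad(0\le u\le u_0).$$

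Since $u_0$ may be decreased, using $A(1-u)^{\lambda'n/2}$ instead gives the same notion. Call the family *negligible* if it has every rate. Adding a negligible variable preserves a rate, as one sees by splitting $u$ into $(1-\varepsilon')u$ and $\varepsilon'u$.

Write $t=\|x\|$, $\hat x=x/t$ and $f_t=\Phi(-b/t)$. In both cases, on the support of the data,

$$N(t):=\|\theta_b(x)\|^2=\frac{f^2+(1-2f)f_t}{f(1-f)}\le1.$$

Expansion in normalised Hermite polynomials of $(w,\hat x)$ gives

$$\theta_b(x)=a_0(t)+a_1(t)(w,\hat x)+\zeta(x),\qquad a_0^2=\frac{(f_t-f)^2}{f(1-f)},\qquad a_1^2=\frac{g(b/t)^2}{f(1-f)}\le\ell_0(b),$$

where $\zeta$ contains the degrees $j\ge2$. The degree-$j$ polynomials in directions $\hat x,\hat y$ have inner product $(\hat x,\hat y)^j$, so $|(\zeta(x),\zeta(y))|\le(\hat x,\hat y)^2$. Decompose a unit vector $v\in\mathbb H$ into its constant, linear and remaining parts. By Cauchy–Schwarz there are unit vectors $z\in\mathbb R^n$ and $v'\in\mathbb H$, depending only on $v$, with

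$$(v,\theta_b(x))^2\le a_0(t)^2+\ell_0(b)(z,\hat x)^2+(v',\zeta(x))^2. \tag{6}$$

Represent $\hat X$ as $Y/\|Y\|$. On the cube take $Y=\sqrt3X$. On the ball take $Y$ standard Gaussian and independent of $\|X\|$. In both cases $Ee^{y(z,Y)}\le e^{y^2/2}$, so $Z=(z,Y)^2/n$ satisfies $P(Z\ge u)\le2e^{-nu/2}$ for all $u\ge0$. For fixed $\varepsilon'\in(0,1)$, the event $\|Y\|^2<(1-\varepsilon')n$ has exponentially small probability, so its indicator is negligible.

We claim that $(v',\zeta(X))^2$ is negligible. Let $\mathcal E=\{(v',\zeta(X))\ge u,\ \|Y\|^2\ge n/2\}$ have positive probability, and put $\Sigma=E[YY^{\top}\mid\mathcal E]$. Then

$$u\le\|E[\zeta(X)\mid\mathcal E]\|\le\frac2n\|\Sigma\|_{HS}\le\frac2n\Big(\sqrt n+C\log\frac2{P(\mathcal E)}\Big).$$

The second inequality follows by averaging the bound on $(\zeta(x),\zeta(y))$ over two independent points of $\mathcal E$. The third follows from (F5) and Jensen's inequality, with $B$ proportional to $\Sigma-\mathrm{Id}$. Hence $P(\mathcal E)\le2e^{-nu/(4C)}$ for $u\ge4/\sqrt n$. For small $u$, this exponent exceeds any prescribed multiple of $nu^2$. The range $u<4/\sqrt n$ is absorbed in $A$. The same applies to $-v'$, which proves the claim.

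On the ball, $R=2\log(1/\|X\|)$ satisfies $P(R\ge u)=e^{-nu/2}$. So $R$ has rate $1$ and $R^2$ is negligible. By independence and Chernoff's bound, $R+Z$ also has rate $1$. The function $t\mapsto f_t$ has bounded first and second derivatives on $(0,1]$, and $N'(1)=2q_0(b)$. Since $1-\|X\|\le R/2$, we get $a_0^2=O(R^2)$ and, using (6),

$$1-N\le q_0(b)R+\text{negligible},\qquad (v,\theta_b)^2\le\frac{\ell_0(b)}{1-\varepsilon'}Z+\text{negligible}.$$

As $\varepsilon'$ is arbitrary, these two variables have rates $1/q_0(b)$ and $1/\ell_0(b)$, and their sum has the smaller of these rates. For $\xi$ a multiple of $v$,

$$1-\|\theta_b-\xi\|^2\le(1-N)+(v,\theta_b)^2.$$

This proves (i). For $b=0$ we have $N=1$, $a_0=0$ and $\ell_0(0)=2/\pi$, so the same estimates prove (ii). $\square$

The next lemma will show that mixing different thresholds brings no benefit.

**Lemma 6 (Supporting lines).** On $(0,\infty)$ we have $\ell_0'<0<q_0'$. For every $b_0>0$ there is $K>0$ such that $\ell_0+Kq_0$ attains its minimum over $\mathbb R$ at $b_0$.

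*Proof of Lemma 6.* Both functions are even, so consider $b>0$. The hazard rate $h=g/(1-\Phi)$ satisfies $0<h'<1$, because $h'=h(h-b)$ and $1-h'$ is the variance of a truncated normal variable. Thus $d(b)=h(b)-h(-b)$ satisfies $d'>0$ and $0<d<2b$. The first assertion follows from $\ell_0'=\ell_0\,(d-2b)$ and $q_0=bd/2$.

Put $K=-\ell_0'(b_0)/q_0'(b_0)$, $\gamma=\ell_0(b_0)+Kq_0(b_0)$ and $y=2\Phi-1$. We must show that

$$J:=\Phi(1-\Phi)(\ell_0+Kq_0-\gamma)=g^2+\frac K2bgy-\frac\gamma4(1-y^2)$$

is nonnegative. Differentiation gives

$$\frac{J'}{gy}=(K-2)\,\kappa(b^2)+\frac K2(1-b^2)+\gamma, \tag{7}$$

where $\kappa(b^2)=bg/y$, that is,

$$\kappa(z)=\Big(2\int_0^1e^{z(1-u^2)/2}\,du\Big)^{-1}.$$

The function $\kappa$ is decreasing. It is also strictly convex for $z\ge0$. Indeed, let $U=(1-u^2)/2$, where $u\in[0,1]$ has density proportional to $e^{zU}$. Then $EU\ge1/3$ and $0\le U\le1/2$, so

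$$\kappa''/\kappa=(EU)^2-\operatorname{Var}U\ge\tfrac19-\tfrac1{16}>0.$$

Since $J(b_0)=J'(b_0)=J(\infty)=0$, Rolle's theorem gives a second zero $b_1>b_0$ of $J'$. This rules out $K\ge2$, for which (7) is strictly decreasing. Hence (7) is strictly concave in $b^2$. So $J$ decreases on $(0,b_0)$, increases on $(b_0,b_1)$ and then decreases to $0$. Therefore $J\ge0$. $\square$

### E. Sharp constants for the ball and the cube

**Theorem 2 (The ball).** Fix $b>0$, $A$ and $\delta$. If layers on the ball satisfy (S$_\alpha$) and (C$_\beta$) with $\alpha\ge n/q_0(b)$, then, as $n\to\infty$,

$$\beta\le(1+o(1))\,n/\ell_0(b).$$

For suitable $A,\delta$, the layer $\theta_b$ comes within any factor $1-\varepsilon$ of both exponents simultaneously. Moreover,

$$\Lambda_{\rm ball}=\frac{\Phi(b_*)\Phi(-b_*)}{g(b_*)^2}=2.088\ldots,$$

where $b_*\approx0.877$ is the unique positive root of $b\,(2\Phi(b)-1)=2g(b)$. The corresponding firing fraction is $\Phi(-b_*)\approx0.190$.

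*Proof of Theorem 2.* Take $K$ from Lemma 6 with $b_0=b$, and let $0<\gamma<\ell_0(b)+Kq_0(b)$. The standardised marginals of the ball have density proportional to $(1-t^2/(n+2))_+^{(n-1)/2}$, which tends to $g$ locally uniformly. Their variances equal $1$, so $\ell\to\ell_0$ and $q\to q_0$ locally uniformly. For large $|t|$, (1) and Chebyshev's inequality give $2q(t)\ge\log(t^2/4)$, uniformly in $n$. Hence Assumption 1 holds with these $K,\gamma$ for all large $n$.

We may assume $\beta\ge n$, since $\ell_0\le1$. Theorem 1(i) gives $n/\beta+Kq_0(b)\ge\gamma-o(1)$. Letting $\gamma$ increase to $\ell_0(b)+Kq_0(b)$ proves the upper bound. Attainment is Lemma 5(i).

The equation for $b_*$ is $\ell_0=q_0$. It has exactly one positive root, because $\ell_0$ decreases and $q_0$ increases from $0$ to $\infty$. The upper bound and Lemma 5(i), both at $b_*$, give the value of $\Lambda_{\rm ball}$. $\square$

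On the cube the shell condition is more restrictive. The reason is that a single neuron responds to a dilation much as it responds to a reweighting of the coordinates, and the reweighting costs less. For $0<\varepsilon<1$ put

$$S=\sum_{i=1}^n\big(\varepsilon^{-1}1\{|X_i|>1-\varepsilon\}-1\big),\qquad ES=0,\quad ES^2\le n/\varepsilon.$$

**Lemma 7 (Reweighting imitates dilation).** Let $T=\sum_iw_iX_i$ be a standardised marginal of the cube. For $M\ge1$ there is $C_M$, depending only on $M$, such that for all $b\in I$,

$$E[S\mid T>b]\ge\eta_+(b)\wedge M-C_M\varepsilon,\qquad E[S\mid T\le b]\ge\eta_-(b)\wedge M-C_M\varepsilon.$$

*Proof of Lemma 7.* By symmetry it suffices to prove the first inequality, with all $w_i\ge0$. Suppose first that $b\ge0$. Put $T_i=T-w_iX_i$ and

$$k_i(x)=\frac{P(T_i+w_ix>b)}{\bar F(b)},\qquad d_i(x)=\frac{k_i(x)+k_i(-x)}2=\frac{P(|T_i+w_ix|>b)}{2\bar F(b)}.$$

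The function $d_i$ is the density of $|X_i|$ given $T>b$. It is nondecreasing on $[0,1]$, since $T_i$ is symmetric and unimodal. Set

$$s_i=\varepsilon^{-1}\int_{1-\varepsilon}^1d_i-1,\qquad \eta_i=d_i(1)-1.$$

Then $0\le s_i\le\eta_i$ and $E[S\mid T>b]=\sum_is_i$. The divergence theorem for the field $x$ on $\{x\in[-1,1]^n:(w,x)>b\}$ gives $n\bar F(b)=\bar F(b)\sum_id_i(1)-bp(b)$. Therefore

$$0\le E[S\mid T>b]\le\sum_i\eta_i=\eta_+(b). \tag{8}$$

We bound $s_i$ from below in two ways. The function $x\mapsto\int_0^xd_i=P(|X_i|\le x\mid T>b)$ is log-concave by (F1). So its value at $1-\varepsilon$ is at most $e^{-\varepsilon(1+\eta_i)}$, which gives

$$s_i\ge\eta_i\wedge M-\varepsilon(1+M)^2/2. \tag{9}$$

Next put $t_i=1\wedge(k_i'(0)/k_i(0))$, with $t_i=1$ if $k_i(0)=0$. Suppose $t_i<1$. The function $k_i$ is then absolutely continuous, nondecreasing and log-concave, with $k_i(0)=d_i(0)\le1$. It is convex on $[-1,0]$, because the density of $T_i$ is nonincreasing on $[b,\infty)$. For almost every $x\in(0,1)$ it follows that

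$$2d_i'(x)=k_i'(x)-k_i'(-x)\le t_i\big(k_i(x)-k_i(-x)\big)\le t_i\big(e^{t_i}-(1-t_i)\big)\le3t_i^2.$$

Thus

$$s_i\ge\eta_i-\varepsilon t_i^2\qquad\text{when }t_i<1. \tag{10}$$

To sum the errors, note that for every $i$ and $x\in[0,1]$ we have $k_i(-x)\le e^{-t_ix}k_i(0)$ and $k_i(x)\ge k_i(0)$. So the conditional odds of $X_i<0$ against $X_i>0$ are at most $\int_0^1e^{-t_ix}dx\le1-t_i/3$. Hence $y_i:=E[\operatorname{sgn}X_i\mid T>b]\ge t_i/6$. Jensen's inequality gives

$$e^{\|y\|^2}\le E\big[e^{\sum_iy_i\operatorname{sgn}X_i}\mid T>b\big]\le e^{\|y\|^2/2}/\bar F(b).$$

Since $\log(1/\bar F(b))=\log2+\int_0^bp/\bar F\le1+\eta_+(b)$, we obtain

$$\sum_it_i^2\le72\,(1+\eta_+(b)). \tag{11}$$

If some $\eta_i\ge M$, the lemma follows from (9), since all $s_j\ge0$. Otherwise (9)–(11) give $\sum_is_i\ge\eta_+-C\varepsilon(1+\eta_+)$, with $C$ depending only on $M$. If $C\varepsilon\le1$, this bound is nondecreasing in $\eta_+$, so we may replace $\eta_+$ by $\eta_+\wedge M$. If $C\varepsilon>1$, use $\sum_is_i\ge0$. In both cases the lemma holds with $C_M=C(1+M)$.

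Finally let $b<0$. By symmetry, $ES=0$ and (8),

$$E[S\,1\{T>b\}]=-E[S\,1\{T>-b\}]\ge bp(b),$$

so $E[S\mid T>b]\ge\eta_+(b)$. $\square$

**Theorem 3 (The cube).** Fix $A$ and $\delta$. If layers on the cube satisfy (S$_\alpha$) and (C$_\beta$) with $n\to\infty$ and $\alpha/\sqrt n\to\infty$, then $\beta\le(\pi/2+o(1))\,n$. Moreover,

$$\Lambda_{\rm cube}=\pi/2.$$

*Proof of Theorem 3.* Fix $0<\gamma<2/\pi$. For a standardised marginal, put $\Delta=|F(b)-1/2|$. By symmetry and Cauchy–Schwarz, $E[T1\{T>b\}]\ge E|T|/2-\sqrt\Delta$. So (F4) and (1) give

$$\ell(b)\ge\big(\sqrt{2/\pi}-2\sqrt\Delta\big)_+^2,\qquad q(b)\ge2\Delta^2.$$

Thus Assumption 1 holds for all marginals in all dimensions, with $K$ depending only on $\gamma$.

By (4), for $b\le b'$,

$$E[S\chi_b(T)\chi_{b'}(T)]=F(b)\bar F(b')\big(E[S\mid T\le b]+E[S\mid T>b']\big).$$

Combine this with (2) and Lemma 7, and integrate as in the proof of Lemma 2. For every centred monotone $\psi$ with $E\psi(T)^2<\infty$ we get

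$$\big(E\,T\psi(T)\big)^2+\frac K2E[S\psi(T)^2]\ge(\gamma-KC_M\varepsilon)\,E\psi(T)^2.$$

The passage from bounded to square-integrable $\psi$ is valid because $S$ is bounded. Now integrate over the neurons and use (5), with $\Gamma$ formed from the isotropic vector $\sqrt3X$:

$$\|\Gamma\|_{HS}^2+\frac K2E\big[S\|\Psi\|^2\big]\ge(\gamma-KC_M\varepsilon)\,E\|\Psi\|^2.$$

We may assume $\beta\ge n$. Since $ES=0$, Lemma 4(a) bounds the second term by $O\big(\sqrt{n/\varepsilon}\,(1/\alpha+1/\beta)\big)=o(1)$. Lemma 4(b) then gives $n/\beta\ge\gamma-KC_M\varepsilon-o(1)$. Let $\varepsilon\to0$ and then $\gamma\to2/\pi$. The matching lower bound on $\Lambda_{\rm cube}$ is Lemma 5(ii). $\square$

### F. Deeper networks

A ReLU network of depth $L$ and width $D$ is a composition of $L$ maps $z\mapsto(Wz+b)_+$, each with at most $D$ outputs. The weights are unrestricted.

**Theorem 4 (Depth and width).** Let $L\ge2$ and $D\ge12n$, and put $B=\min\{D,\,nL\log(D/n)\}$.

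(i) If $X$ has a density and such a network satisfies (V$_\beta$), then $\beta\le C(A,\delta)\,B$.

(ii) On the cube, some such network satisfies (V$_\beta$) with $A=2$, $\delta=1/3$ and $\beta\ge c_0B$, where $c_0>0$ is an absolute constant.

*Proof of Theorem 4.* (i) Each layer cuts each region of linearity into at most $\sum_{j\le n}\binom Dj\le(eD/n)^n$ parts. So $\tilde\phi(X)$ lies almost surely in a union of at most $(eD/n)^{nL}$ subspaces of $\mathbb R^D$, each of dimension at most $n+1$.

The unit sphere of a $k$-dimensional space has a $1$-net of at most $3^k$ points. Hence there is a set of at most

$$\mathcal N=\min\{3^D,\ 3^{n+1}(eD/n)^{nL}\}$$

unit vectors such that, almost surely, $(v,\tilde\phi(X))\ge\|\tilde\phi(X)\|/2$ for one of them. If $A(1-\delta)^\beta>1/2$, then $\beta$ is bounded in terms of $A$ and $\delta$. Otherwise $\|\tilde\phi(X)\|>1-\delta\ge2\delta$ with probability at least $1/2$. Then (C$_\beta$) gives $1/2\le\mathcal NAe^{-\beta\delta^2/2}$, which proves (i).

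(ii) Let $\tau(t)=1-2|t|$. For $t$ uniform on $[-1,1]$, the variable $\tau(t)$ is uniform and independent of $\operatorname{sgn}t$. So the signs of the iterates $\tau^j(X_i)$ are independent and unbiased. Put

$$m=\lfloor\log_2(D/(6n))\rfloor,\qquad d=\min\{(L-1)m,\ \lfloor D/(2n)\rfloor\}.$$

For $0<\varepsilon<1$ let $s_\varepsilon(t)=\max\{-1,\min\{1,t/\varepsilon\}\}$. Take as features the $nd$ nonnegative numbers $1+s_\varepsilon(\tau^j(x_i))$, for $1\le i\le n$ and $0\le j<d$.

These can be computed within the given size. The functions $s_\varepsilon\circ\tau^j$ for $j<m$, together with $\tau^m$, are piecewise linear on $[-1,1]$ with fewer than $3\cdot2^m$ breakpoints in total. They are therefore affine combinations of $3\cdot2^m$ ReLUs. Layer $l\le L-1$ applies these ReLUs to each $\tau^{(l-1)m}(x_i)$, using at most $D/2$ neurons. A further $nd\le D/2$ neurons carry the finished features to the output.

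Take $c=(1,\dots,1)$ and $r=\sqrt{nd}$. Outside an event of probability at most $nd\varepsilon$, the vector $\tilde\phi(X)$ coincides with a uniform random point $U$ of $\{\pm1/r\}^{nd}$. For $\rho<1$, the inequality $\|U-\xi\|\le\rho$ forces $\xi\neq 0$ and $(U,\xi/\|\xi\|)\ge\sqrt{1-\rho^2}$. For $2/3\le\rho<1$, Hoeffding's inequality bounds the probability of this by

$$e^{-nd(1-\rho^2)/2}\le\rho^{nd/2}.$$

Choosing $\varepsilon$ with $nd\varepsilon\le(2/3)^{nd/2}$ gives (V$_{nd/2}$) with $A=2$. Finally, $nd/2\ge c_0B$ by the choice of $m$ and $d$. $\square$

**Remark 2.** Neither hypothesis of Theorem 1 can be dropped. Without monotonicity, the features $\operatorname{sgn}\tau^j(x_i)$ form a single layer with arbitrarily large exponent on the cube. Without log-concavity, take data uniform on the unit sphere. The proof of Lemma 5 with $R=0$ then gives $\theta_b$ the exponent $(1-\varepsilon)n/\ell_0(b)$, and $\ell_0(b)\to0$ as $b\to\infty$. So normalising the inputs, as is assumed in [6], changes the answer qualitatively.

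## IV. Conclusion

An infinite-dimensional feature space need not provide a large exponent in the guarantees of [1]. For log-concave data, one layer of monotone neurons gains at most a constant factor. On the ball and the cube the best factor is already reached by random threshold neurons. From the second layer on, the best exponent on the cube grows linearly with depth and logarithmically with width, until it is limited by the width itself.

These results concern the shell and cap estimates on which the guarantees rest. They are not lower bounds on the error of every few-shot classifier. The constant $6.01$ is not claimed to be sharp: the best constant over all log-concave distributions lies between $2.088\ldots$ and $6.01$. We also leave open whether a linear bound holds for the uniform distribution on $\{x:\|\phi(x)-c\|\le r\}$ when that set is not convex.
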